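\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bin}{bin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tg}{\tilde g}
\newcommand{\hg}{\widehat{\nabla g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Reusing Lower-level Data in\\ Stochastic Simple Bilevel Optimization}
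\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic simple bilevel optimization when one smooth convex lower-level problem is shared by $k$ upper-level tasks, and we ask how many lower-level samples must be stored to solve them all to lower-level accuracy $\epsilon_g$. If the tasks are fixed in advance, $\tilde{\mathcal O}(1/\epsilon_g^2)$ samples suffice. If each task may depend on earlier solutions, the answer turns on whether the individual samples are convex. When only their expectation is convex, the complexity is $\tilde\Theta(k/\epsilon_g^2)$, already in dimension $\tilde{\mathcal O}(k/\epsilon_g^2)$, so no form of reuse improves on drawing fresh data for every task. When every sample is convex, a single cutting plane can be shared by all tasks, and the complexity is $\tilde\Theta(1/\epsilon_g^2+\min\{k,d\}/\epsilon_g)$ in every dimension $d$. The lower bounds hold for linear tasks and for all estimators. Linear growth in $k$ persists even if the tasks follow a fixed deterministic rule known to the estimator. The proof of this last result also gives a nearly optimal, unconditional $\tilde\Omega(\sqrt Q)$ lower bound for answering $Q$ queries in Bayesian adaptive data analysis.
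\end{abstract}

\section{Introduction}
In simple bilevel optimization, an upper-level objective selects one of the many minimizers of a lower-level loss. The lower-level problem often outlives the upper-level one. A training loss stays fixed while the selection criterion is revised, and an old task must be remembered while new tasks keep arriving. This leads to a sequence of problems
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f_t(x)\qquad\text{s.t.}\quad x\in\X_g^*:=\argmin_{z\in\Z}\ g(z),\quad g(z)=\E[\tg(z,\xi)],\qquad t=1,\dots,k,
\end{equation}
where $\Z$ is compact and convex, $g$ and the $f_t$ are convex, and $g$ is known only through samples.

For a single smooth task, Cao, Jiang, Abolfazli, Yazdandoost Hamedani and Mokhtari \cite{CJAHM23} reach accuracy $\epsilon$ at both levels with $\tilde{\mathcal O}(1/\epsilon^2)$ samples. Their method replaces $\X_g^*$ by a random cutting plane that, with high probability, retains \emph{all} of $\X_g^*$. This property does not involve the upper-level objective. It is therefore natural to ask whether the lower-level samples can be paid for once and then used for all later tasks.

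The difficulty is that $f_t$ may depend on the earlier solutions, and through them on the stored samples. Restarting with fresh data avoids this dependence at a cost of $\tilde{\mathcal O}(k/\epsilon^2)$ samples. For scalar statistical queries, randomizing the answers reduces the analogous factor $k$ to $\sqrt k$ \cite{DFHPRR15,BNSSSU16}. We show that no such reduction exists for \eqref{eq:problem}. There is a saving of a different kind, and it comes from convexity of the individual samples, a property that \cite{CJAHM23} does not need and that leaves the complexity of one task unchanged.

\begin{table}[ht]\centering\small
\caption{Lower-level samples needed for $k$ tasks. Here $\epsilon=\min\{\epsilon_f,\epsilon_g\}$.}
\begin{tabular}{lllll}\toprule
Reference & Tasks & Convexity & Dimension & Samples\\\midrule
\cite{CJAHM23}, shared data & fixed in advance & of $g$ & any & $\tilde{\mathcal O}(1/\epsilon^2)$\\
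\cite{CJAHM23}, restarted & adaptive & of $g$ & any & $\tilde{\mathcal O}(k/\epsilon^2)$\\\midrule
Theorem~\ref{thm:cvx} & adaptive & of each sample & any & $\tilde\Theta(1/\epsilon_g^2+\min\{k,d\}/\epsilon_g)$\\
Theorem~\ref{thm:avg} & adaptive & of $g$ & $\tilde\Omega(k/\epsilon_g^2)$ & $\tilde\Theta(k/\epsilon_g^2)$\\
Theorem~\ref{thm:public} & known rule & of $g$ & $\tilde\Omega(k^2)$ & $\Omega(k/\epsilon_g)$\\\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.} We count samples rather than oracle calls. A method sees each sampled loss in full and may compute with it without limit.
\begin{itemize}
\item (Convex samples) We give a method that uses $\tilde{\mathcal O}(1/\epsilon_g^2+\min\{k,d\}/\epsilon_g)$ samples, and a lower bound that matches it up to logarithms for all $k$, $d$ and $\epsilon_g$. In particular, $1/\epsilon_g$ adaptive tasks cost essentially as much as one.
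\item (Convex expectation) Under the assumptions of \cite{CJAHM23}, every method needs $\Omega(k/\epsilon_g^2)$ samples, in polynomial dimension. The same holds for estimating $\nabla g$, the normal of the cutting plane, at $k$ adaptively chosen points.
\item (Known rule) There is one deterministic rule for generating tasks, independent of the distribution, for which $\Omega(k/\epsilon_g)$ samples are necessary. Thus the growth in $k$ does not require a source of tasks that knows more than the method.
\end{itemize}

\subsection{Related work}
\noindent\textbf{Stochastic simple bilevel.} The cutting plane originates in \cite{JAMH23}, and its stochastic form in \cite{CJAHM23}. Later work uses only linear minimization over $\Z$ \cite{GSH25} or allows a nonconvex lower level \cite{ACMH26,CSPC26}. Optimal oracle bounds for general bilevel problems with a strongly convex lower level appear in \cite{PY26}. These results concern one task and count oracle calls.

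\noindent\textbf{Adaptive data analysis.} Differential privacy allows $k$ convex minimization queries to be answered with $\tilde{\mathcal O}(\sqrt{dk}/\epsilon^2)$ samples \cite{BNSSSU16}. Lower bounds for scalar queries \cite{HU14,SU15} use fingerprinting codes \cite{Tar03} to identify the stored samples and then make them uninformative. We follow this scheme, with the likelihood score as the fingerprint \cite{DSSUV15,CWZ23}. Tracing samples from a single convex problem is studied in \cite{ADHLR24}. The closest lower bound is due to Livni \cite{Liv24}, who showed that estimating $k$ adaptively chosen gradients requires $\Omega(\sqrt k/\epsilon^2)$ samples. Corollary~\ref{cor:grad} raises this to $\Omega(k/\epsilon^2)$. Problem~\eqref{eq:problem} poses an additional obstacle, since every query has to be realized by an exact minimizer of one smooth convex function.

\noindent\textbf{Analysts without private information.} The attacks above rely on an analyst who knows the distribution. Elder \cite{Eld16} asked what remains when the analyst and the estimator share a prior, and proved polynomial lower bounds for a family of estimators. Nissim, Stemmer and Tsfadia \cite{NST23} treated computationally bounded estimators under cryptographic assumptions. To our knowledge, Corollary~\ref{cor:sq} is the first polynomial lower bound in this model that holds for all estimators.

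\noindent\textbf{Stochastic convex optimization.} Storing exponentially many constraints in disjoint spherical caps is an idea of Feldman \cite{Fel16}. Our upper bounds combine an anchor point as in \cite{FGKS15} with the fast rates for smooth nonnegative losses of \cite{SST10}. The bound in terms of $d$ follows the Bregman decomposition used in \cite{CLY24} for empirical risk minimization.

\section{Preliminaries}
\subsection{Motivating examples}
\noindent\textit{Example 1: Repeated model selection.} Let $g$ be the population loss of an over-parameterized regression model. A user picks a minimizer according to a secondary criterion, inspects it, and revises the criterion. Each revision is a new task that depends on the same data.

\noindent\textit{Example 2: Lifelong learning with a replay buffer.} A learner protects its performance on an old problem by storing samples of its loss \cite{LR17}. New objectives often depend on the current model, for instance through a proximal term or through labels that the model produces. The rule generating the tasks is then known to the learner, and our question is how large the buffer must be.

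\subsection{Assumptions and definitions}
We normalize all problem constants to one.
\begin{assumption}\label{a:set}
The set $\Z\subset\R^d$ is compact and convex with diameter at most $1$. Each $f_t$ is convex and $1$-Lipschitz on $\Z$.
\end{assumption}
\begin{assumption}\label{a:avg}
The function $g$ is convex. Each $\tg(\cdot,\xi)$ is continuously differentiable near $\Z$, and on $\Z$ it satisfies $|\tg|\le1$ and $\|\nabla\tg\|\le1$ and has a $1$-Lipschitz gradient.
\end{assumption}
These two assumptions are always in force. They imply the conditions that \cite{CJAHM23} places on the lower level. The next one is imposed only where stated.
\begin{assumption}\label{a:cvx}
Each $\tg(\cdot,\xi)$ is convex on $\R^d$ with a $1$-Lipschitz gradient.
\end{assumption}

A \emph{method} knows $\Z$, receives $n$ independent functions $\tg(\cdot,\xi_i)$, and may be randomized. In round $t$ it is shown $f_t$ in full and returns $x_t\in\Z$. A \emph{task rule} is a sequence of deterministic maps $(x_1,\dots,x_{t-1})\mapsto f_t$. The rule never sees the samples. Write $g^*=\min_\Z g$ and $f_t^*=\min_{\X_g^*}f_t$.
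\begin{definition}
A method \emph{succeeds} if, with probability at least $0.9$,
\[
f_t(x_t)-f_t^*\le\epsilon_f\quad\text{and}\quad g(x_t)-g^*\le\epsilon_g\qquad\text{for all }t\le k.
\]
Let $n_{\rm avg}$ be the least $n$ such that, for every $\Z\subset\R^d$, some method succeeds for all distributions and all task rules. Define $n_{\rm cvx}$ in the same way under Assumption~\ref{a:cvx}.
\end{definition}
Throughout, $c$ and $C$ denote positive absolute constants, and $\epsilon_f,\epsilon_g\le c$.

\section{Algorithms}\label{sec:alg}
This section assumes convex samples. Set $\kappa=\epsilon_g/26$.

\noindent\textbf{One cutting plane for all tasks.} We first compute a point $x_0\in\Z$ and a vector $\hg_0$ such that
\begin{equation}\label{eq:anchor}
\|\hg_0-\nabla g(x_0)\|\le\kappa,\qquad \ip{\hg_0}{x-x_0}\ge-\kappa\quad\text{for all }x\in\Z.
\end{equation}
For this we run conditional gradient on $g$ with the STORM estimator \cite{CO19}. Starting from $z_0=z_1\in\Z$, for $\tau=1,\dots,T$ with $T$ even, let
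\begin{equation}\label{eq:storm}
\begin{gathered}
G_\tau=\frac1\tau\sum_{i=1}^{\tau}\big[i\nabla\tg(z_i,\xi_i)-(i-1)\nabla\tg(z_{i-1},\xi_i)\big],\\
s_\tau\in\argmin_{s\in\Z}\ip{G_\tau}{s},\qquad z_{\tau+1}=z_\tau+\frac{s_\tau-z_\tau}{\tau+1}.
\end{gathered}
\end{equation}
We take $(x_0,\hg_0)=(z_\tau,G_\tau)$ for the index $\tau\in[T/2,T]$ that minimizes $\Gamma_\tau=\ip{G_\tau}{z_\tau-s_\tau}$. The shared cut is
\[
\X_0=\{x\in\Z:\ \ip{\hg_0}{x-x_0}\le\kappa\},
\]
which is the random set of \cite{CJAHM23} placed at $x_0$.

\noindent\textbf{The remaining loss.} On $\X_0$ the linear part of $g$ is under control. What is left is
\[
h(x,\xi)=\tg(x,\xi)-\tg(x_0,\xi)-\ip{\nabla\tg(x_0,\xi)}{x-x_0},\qquad h(x)=\E[h(x,\xi)].
\]
Convexity of the samples makes $h(x,\xi)$ nonnegative. A bounded nonnegative variable with mean $\mathcal O(\kappa)$ has variance $\mathcal O(\kappa)$, so each task needs only about $1/\kappa$ new samples. Algorithm~\ref{alg} minimizes $h$ on increasing sublevel sets of $f_t$ and stops at the first one where the observed loss is small.

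\begin{algorithm}[ht]
\caption{Anchored cutting plane method}\label{alg}
\begin{algorithmic}[1]
\State Compute $x_0$ and $\X_0$ from \eqref{eq:storm}, and set $J=\lceil1/\epsilon_f\rceil$
\For{$t=1,\dots,k$}
\State Receive $f_t$, take $M$ unused samples $\xi_1,\dots,\xi_M$, and set $x_t=x_0$
\For{$j=0,\dots,J$}
\State Let $\mathcal C_j=\{x\in\X_0: f_t(x)\le\min_{\X_0}f_t+j\epsilon_f\}$ and fix $y_1\in\mathcal C_j$
\State Compute $y_{i+1}=\Pi_{\mathcal C_j}\big(y_i-\tfrac12\nabla h(y_i,\xi_i)\big)$ for $i=1,\dots,M$
\State If $\frac1M\sum_{i\le M} h(y_i,\xi_i)\le10\kappa$, set $x_t=\frac1M\sum_{i\le M}y_i$ and leave the inner loop
\EndFor
\State Output $x_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Learning the whole solution set.} When $k$ exceeds $d$, we instead draw one batch of $M$ samples after the anchor and minimize every $f_t$ over
\begin{equation}\label{eq:whole}
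\hat\X=\Big\{x\in\X_0:\ \frac1M\sum_{i=1}^Mh(x,\xi_i)\le8\kappa\Big\}.
\end{equation}

\begin{remark}
Unlike the methods of \cite{CJAHM23}, Algorithm~\ref{alg} uses projections. They involve only known sets and consume no samples.
\end{remark}

\section{Complexity analysis}
We first state the guarantees of the shared cut and then the complexity results. All proofs are in the appendix.

\subsection{High probability bounds for the shared cut}
\begin{lemma}\label{lem:anchor}
For some $T=\mathcal O(\kappa^{-2}\log(1/\kappa))$, the output of \eqref{eq:storm} satisfies \eqref{eq:anchor} with probability at least $0.95$.
\end{lemma}
\begin{lemma}\label{lem:cut}
If \eqref{eq:anchor} holds, then $\X_g^*\subseteq\X_0$, $h\le2\kappa$ on $\X_g^*$, and $g-g^*\le h+4\kappa$ on $\X_0$.
\end{lemma}

\subsection{Complexity results for convex samples}
\begin{theorem}[Convex samples]\label{thm:cvx}
For all $k,d\ge1$,
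\[
c\Big(\frac1{\epsilon_g^2}+\frac{\min\{k,\ d/\log(2d)\}}{\epsilon_g}\Big)\le n_{\rm cvx}\le C\Big(\frac{\log(1/\epsilon_g)}{\epsilon_g^2}+\frac{\min\{k\log(k/\epsilon_f),\ d\log(1/\epsilon_g)\}}{\epsilon_g}\Big).
\]
The lower bound holds for linear tasks.
\end{theorem}
Hence one of the two strategies of Section~\ref{sec:alg} is always optimal up to logarithms. Nothing is gained by interpolating between a small fresh batch per task and learning the whole set.

\subsection{Complexity results for a convex expectation}
\begin{theorem}[Convex expectation]\label{thm:avg}
For all $k,d\ge1$ we have $n_{\rm avg}\le Ck\log(k/\epsilon_f)/\epsilon_g^2$. If $d\ge Ck\epsilon_g^{-2}\log(k/\epsilon_g)$, then
\[
n_{\rm avg}\ge ck/\epsilon_g^2,
\]
even for linear tasks. If the tasks are fixed in advance, $C\log(k/\epsilon_f)/\epsilon_g^2$ samples suffice.
\end{theorem}
For $\epsilon_f=\epsilon_g=\epsilon$, restarting the method of \cite{CJAHM23} is thus optimal up to logarithms. With $k=1/\epsilon$ tasks in high dimension, the two theorems give $\tilde\Theta(\epsilon^{-2})$ samples with convex samples and $\tilde\Theta(\epsilon^{-3})$ without.

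\begin{corollary}\label{cor:grad}
In dimension $Ck\epsilon^{-2}\log(k/\epsilon)$, estimating $\nabla g$ to Euclidean accuracy $\epsilon\le c$ at $k$ adaptively chosen points of $\Z$, with probability $0.9$, requires $ck/\epsilon^2$ samples. This remains true if every sample is convex on $\Z$.
\end{corollary}

\subsection{Complexity results for a known task rule}
In the two lower bounds above, the rule is chosen together with the distribution and is hidden from the method. We now reverse the quantifiers.
\begin{theorem}[Known rule]\label{thm:public}
For every $k\ge C$ there are a set $\Z$ of dimension $\mathcal O(k^2\log k)$ and a rule producing $k$ linear tasks with the following property. Every method that succeeds on this rule for all distributions satisfying Assumption~\ref{a:avg} uses at least $ck/\epsilon_g$ samples.
\end{theorem}
The method may simulate the rule and plan all $k$ answers at once. The rule cannot identify the stored samples, because it does not know which scores are typical. In our construction, every second task forces the method to report the typical score, and a sample whose own score is far above the report carries no information about later tasks. A Bayesian identity shows that accurate answers push the stored samples above the true typical score, however far the method looks ahead.

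A \emph{statistical query} asks for the mean of a function of one sample with values in $[-1,1]$.
\begin{corollary}\label{cor:sq}
For every $Q\ge C$ there are a prior over distributions on a finite set and a deterministic analyst, who sees only the answers and asks at most $Q$ statistical queries, with the following property. Any estimator that answers all queries within $0.01$ with probability $0.9$ needs $c\sqrt{Q/\log Q}$ samples, even if it knows the prior and the analyst.
\end{corollary}
This matches the $\tilde{\mathcal O}(\sqrt Q)$ upper bound of \cite{BNSSSU16}.

\begin{remark}
Two gaps remain. We do not determine $n_{\rm avg}$ in dimensions below $k/\epsilon_g^2$. For a known rule, our bounds are $\Omega(k/\epsilon_g)$ and $\tilde{\mathcal O}(k/\epsilon_g^2)$, and the hard distribution includes rare samples that need not be convex.
\end{remark}

\begin{thebibliography}{DFHPRR15}\small
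\bibitem[ACMH26]{ACMH26} M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957.
\bibitem[ADHLR24]{ADHLR24} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization. ICML 2024.
\bibitem[BNSSSU16]{BNSSSU16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
\bibitem[CJAHM23]{CJAHM23} J. Cao, R. Jiang, N. Abolfazli, E. Yazdandoost Hamedani, A. Mokhtari. Projection-free methods for stochastic simple bilevel optimization with convex lower-level problem. NeurIPS 2023. arXiv:2308.07536.
\bibitem[CLY24]{CLY24} D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS 2024.
\bibitem[CO19]{CO19} A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS 2019.
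\bibitem[CSPC26]{CSPC26} D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580.
\bibitem[CWZ23]{CWZ23} T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem[DFHPRR15]{DFHPRR15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
\bibitem[DSSUV15]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem[Eld16]{Eld16} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
\bibitem[Fel16]{Fel16} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS 2016.
\bibitem[FGKS15]{FGKS15} R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT 2015.
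\bibitem[GSH25]{GSH25} K.-H. Giang-Tran, S. Shafiee, N. Ho-Nguyen. Conditional gradient methods with standard LMO for stochastic simple bilevel optimization. arXiv:2505.18037.
\bibitem[HU14]{HU14} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem[JAMH23]{JAMH23} R. Jiang, N. Abolfazli, A. Mokhtari, E. Yazdandoost Hamedani. A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. AISTATS 2023.
\bibitem[Liv24]{Liv24} R. Livni. Making progress based on false discoveries. ITCS 2024.
\bibitem[LR17]{LR17} D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS 2017.
\bibitem[NST23]{NST23} K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS 2023.
\bibitem[Pin94]{Pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22, 1994.
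\bibitem[PY26]{PY26} L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
\bibitem[SST10]{SST10} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS 2010.
\bibitem[SU15]{SU15} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
\bibitem[Tar03]{Tar03} G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Supporting lemmas}

\subsection{Proof of Lemma~\ref{lem:anchor}}
Since $\|z_i-z_{i-1}\|\le1/i$, each summand in \eqref{eq:storm} has norm at most $2$. The conditional means of the summands telescope to $\tau\nabla g(z_\tau)$. Let $\Lambda=\sqrt{32\log(40T)}$ and $e_\tau=\Lambda/\sqrt\tau$. By Proposition~\ref{p:pinelis}, with probability at least $0.95$ we have $\|G_\tau-\nabla g(z_\tau)\|\le e_\tau$ for all $\tau\le T$. We work on this event.

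Write $r_\tau=g(z_\tau)-g^*$. Convexity gives $r_\tau\le\Gamma_\tau+e_\tau$. Smoothness and $1/(2(\tau+1))\le e_\tau$ give
\begin{equation}\label{eq:step}
r_{\tau+1}\le r_\tau-\frac{\Gamma_\tau-2e_\tau}{\tau+1}.
\end{equation}
Together they yield $(\tau+1)r_{\tau+1}\le\tau r_\tau+3e_\tau$. As $r_1\le1$, we get $r_\tau\le7e_\tau$. Now sum \eqref{eq:step} over $T/2\le\tau\le T$. The weights $1/(\tau+1)$ add up to at least $1/2$, so the smallest $\Gamma_\tau$ in this range is at most $2r_{T/2}+2e_{T/2}\le16e_{T/2}$. Choose $T$ so that $16e_{T/2}\le\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}
For $x^*\in\X_g^*$, \eqref{eq:anchor} and convexity give
\[
-2\kappa\le\ip{\nabla g(x_0)}{x^*-x_0}\le g^*-g(x_0)\le0.
\]
Hence $x^*\in\X_0$, $h(x^*)\le2\kappa$ and $g(x_0)-g^*\le2\kappa$. For $x\in\X_0$ we have $\ip{\nabla g(x_0)}{x-x_0}\le2\kappa$, so $g(x)-g^*\le h(x)+4\kappa$. \qed

\subsection{Addresses and normalization}\label{sec:address}
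For a finite set $\V$ of at least two \emph{addresses}, fix unit vectors $(w_v)_{v\in\V}$ in dimension $\mathcal O(\log|\V|)$ with $\ip{w_v}{w_{v'}}\le1/8$ for $v\ne v'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $\mathbb B$ be the unit ball of this space and put
\[
\rho_v(u)=8(1-\ip{w_v}{u}).
\]
Then $\rho_v(w_v)=0$ and $\rho_v(w_{v'})\ge7$. Since $\|w_v+w_{v'}\|\le3/2$, each $u\in\mathbb B$ has $\rho_v(u)<2$ for at most one $v$.

All hard instances have variables $x=(u,y)$ with $u\in\mathbb B$ and $\|y\|\le1$. The \emph{task with address $v$} is $f(u,y)=-\ip{w_v}{u}$. We use $\epsilon_f=10^{-5}$ and write $\gamma=10^{-4}$. If $\X_g^*$ contains a point with $u=w_v$, then $f^*=-1$, and every accurate answer to this task satisfies
\begin{equation}\label{eq:rho}
\rho_v(u)\le\gamma.
\end{equation}

Let $\|\Psi\|_\Z$ be the largest of $\sup_\Z|\Psi|$, $\sup_\Z\|\nabla\Psi\|$ and the Lipschitz constant of $\nabla\Psi$ on $\Z$. If each $\Psi_v$ vanishes, together with its gradient, on $\Z\cap\{\rho_v\ge2\}$, then
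\begin{equation}\label{eq:disjoint}
\Big\|\sum_v\Psi_v\Big\|_\Z\le2\max_v\|\Psi_v\|_\Z,
\end{equation}
because at most two terms are active at any pair of points.

We construct instances of diameter at most $3$ with $\|\tg(\cdot,\xi)\|_\Z\le C$. Rescaling the variables and the functions gives Assumptions~\ref{a:set} and~\ref{a:avg} and changes $\epsilon_f,\epsilon_g$ by absolute factors. The dimension can be increased by appending coordinates fixed at zero. We set $\sign(0)=1$.

\subsection{A tracing lemma}\label{sec:trace}
Let $(\pi_\theta)_{\theta\in\R}$ be positive probability mass functions on a finite set such that each $\theta\mapsto\log\pi_\theta(\zeta)$ is $\beta$-Lipschitz. Its derivative $\ell(\zeta;\theta)$ exists for almost every $\theta$, is bounded by $\beta$, and has mean zero under $\pi_\theta$. Fix an integer $s$ with $1\le s\le k/(1000\beta^2)$, and set
\[
N=\lceil C_2(s+k)^4\rceil,\qquad m=\lceil C_1s\log N\rceil,\qquad \V=\{(t,A):t\in[k],\ A\subseteq[N],\ |A|\le s\}.
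\]
Here $C_1$, and then $C_2$, are large absolute constants. Note that $\log|\V|\le2s\log N\le2m/C_1$.

Draw independent vectors $\theta_v\sim\mathcal N(0,I_m)$ for $v\in\V$. Given them, draw independent entries $\zeta_{ivj}\sim\pi_{\theta_{vj}}$ for all \emph{members} $i\in[N]$, addresses $v$ and coordinates $j\in[m]$. By Chernoff bounds and a union bound, with probability at least $1-|\V|e^{-cm}\ge0.99$, every address satisfies
\begin{equation}\label{eq:typical}
\|\theta_v\|_1\ge\tfrac34m,\qquad\|\theta_v\|^2\le2m,\qquad\#\{j:|\theta_{vj}|<\gamma\}\le\gamma m.
\end{equation}

A player holds a set $I\subseteq[N]$ with $|I|\le s$, independent of these variables. It sees $\zeta_{ivj}$ whenever $v=(t,A)$ and $i\in I\setminus A$. Let $A_1=\emptyset$. In round $t$ the player is told $v_t=(t,A_t)$ and answers $a_t\in\{\pm1\}^m$. Member $i$ receives the score
\[
\sigma_{it}=\one[i\notin A_t]\sum_ja_{tj}\,\ell(\zeta_{iv_tj};\theta_{v_tj}),
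\]
and the \emph{accused} set becomes $A_{t+1}=\{i:\sum_{\tau\le t}\sigma_{i\tau}>W\}$, where $W=\beta\sqrt{2km\log(100N)}$. Accused members stay accused, since their scores stop changing. The game ends after round $k$, or earlier if $|A_{t+1}|>s$.

\begin{lemma}\label{lem:trace}
For every player, the probability that in every round played $a_t$ differs from $\sign(\theta_{v_t})$ in at most $m/200$ coordinates is less than $0.85$.
\end{lemma}
\begin{proof}
Sums over $t$ range over the rounds played. Let $\mathcal F_t$ be generated by $I$, the player's randomness, all entries it sees, and all parameters and entries at addresses of rounds before $t$. It determines whether round $t$ is played, and it determines $v_t$ and $a_t$.

\emph{Step 1: an identity.} Given $\mathcal F_t$, the density of $\theta_{v_tj}$ is proportional to $e^{-\theta^2/2}\prod_{i\in I\setminus A_t}\pi_\theta(\zeta_{iv_tj})$. The derivative of this function integrates to zero, so
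\[
\E\Big[\sum_{i\in I\setminus A_t}\ell(\zeta_{iv_tj};\theta_{v_tj})-\theta_{v_tj}\ \Big|\ \mathcal F_t\Big]=0.
\]
Multiplying by $a_{tj}$ and summing gives
\begin{equation}\label{eq:stein}
\E\sum_t\sum_{i\in I}\sigma_{it}=\E\sum_t\ip{a_t}{\theta_{v_t}}.
\end{equation}

\emph{Step 2: the left side is small.} Let $H$ be the maximum of $|I'|^{-1/2}\sum_{i\in I'}\sum_ja_j\ell(\zeta_{ivj};\theta_{vj})$ over $v\in\V$, $a\in\{\pm1\}^m$ and nonempty $I'\subseteq I$, with $H=0$ if $I$ is empty. Given $I$ and the parameters, each of these sums is centered and sub-Gaussian with variance proxy $\beta^2m$. Hence
\[
\E H\le\beta\sqrt{2m\log(|\V|2^{m+s})}\le2\beta m.
\]
Let $s_t$ members of $I$ be newly accused in round $t$. Their scores in that round add up to at most $H\sqrt{s_t}$. Apart from the round in which it is accused, each member has total score at most $W$. Since $\sum_t\sqrt{s_t}\le\sqrt{ks}$, the left side of \eqref{eq:stein} is at most
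\[
sW+2\beta m\sqrt{ks}\le km\sqrt{\frac{s\log(100N)}{500m}}+\frac{2km}{\sqrt{1000}}\le0.12\,km.
\]

\emph{Step 3: other members are not accused.} Let $i\notin I$. Given $\mathcal F_t$ and $\theta_{v_t}$, the entries $\zeta_{iv_tj}$ are independent with laws $\pi_{\theta_{v_tj}}$. Thus $\sigma_{it}$ is a martingale difference with variance proxy $\beta^2m$. By the maximal Azuma inequality, $i$ is ever accused with probability at most $1/(100N)$. So with probability at least $0.99$, only members of $I$ are accused and all $k$ rounds are played.

\emph{Step 4: accuracy makes the right side large.} Suppose the lemma fails. Then, on an event of probability at least $0.8$, all $k$ rounds are played, \eqref{eq:typical} holds, and each answer has at most $m/200$ errors. On this event, Cauchy--Schwarz gives
\[
\ip{a_t}{\theta_{v_t}}\ge\tfrac34m-2\sqrt{2m\cdot m/200}\ge m/2.
\]
In any case $\ip{a_t}{\theta_{v_t}}\ge-m-\max_v(\|\theta_v\|_1-m)_+$. Since $\E\|\theta_v\|_1<0.8m$, the last maximum has expectation at most $|\V|me^{-cm}\le m/100$. The right side of \eqref{eq:stein} is therefore at least $(0.4-0.2-0.01)km$, which contradicts Step 2.
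\end{proof}

\section{Proof of Theorem~\ref{thm:cvx}}
\subsection{Upper bound}
Condition on \eqref{eq:anchor}. Each $h(\cdot,\xi)$ is convex, nonnegative and $1$-smooth on $\R^d$, so $\|\nabla h(x,\xi)\|^2\le2h(x,\xi)$. On $\Z$ it is $1$-Lipschitz and at most $1/2$.

For \textbf{Algorithm~\ref{alg}}, take $\lambda=\log(40k(J+2))$ and $M=\lceil(\lambda+1)/\kappa\rceil$. Fix a task and condition on the past, so that its batch is independent of $f_t$. Let $x^*$ solve the task. Apply Proposition~\ref{p:mult} to $h(x^*,\xi_i)$, and to $h(y_i,\xi_i)$ for each of the $J+1$ possible runs. All conclusions hold with probability at least $1-1/(20k)$.

Let $j^*$ be the first level with $x^*\in\mathcal C_{j^*}$. It exists by Lemma~\ref{lem:cut} and Assumption~\ref{a:set}. In that run,
\[
\|y_{i+1}-x^*\|^2\le\|y_i-x^*\|^2-h(y_i,\xi_i)+h(x^*,\xi_i)+\tfrac12h(y_i,\xi_i).
\]
Summing gives
\[
\frac1M\sum_ih(y_i,\xi_i)\le\frac2M\sum_ih(x^*,\xi_i)+\frac2M\le8\kappa+\frac{2\lambda+2}{M}\le10\kappa.
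\]
So the inner loop stops at some $j\le j^*$, and $f_t(x_t)\le f_t^*+\epsilon_f$. For the run at which it stops, $h(x_t)\le\frac1M\sum_ih(y_i)\le20\kappa+2\lambda/M\le22\kappa$. Lemma~\ref{lem:cut} gives $g(x_t)-g^*\le26\kappa=\epsilon_g$. A union bound over the anchor and the tasks proves success with $T+kM$ samples.

For \textbf{the set \eqref{eq:whole}}, take a $\kappa$-net of $\Z$ with at most $(3/\kappa)^d$ points. Let $\lambda=\log(40(3/\kappa)^d)$ and $M=\lceil\lambda/\kappa\rceil$, and write $\hat h$ for the empirical mean. By Proposition~\ref{p:mult}, with probability at least $0.95$ both $\hat h\le2h+\kappa$ and $h\le2\hat h+2\kappa$ hold on the net. By Lipschitz continuity, $\hat h\le2h+4\kappa$ and $h\le2\hat h+5\kappa$ on $\Z$. Lemma~\ref{lem:cut} now gives $\X_g^*\subseteq\hat\X\subseteq\{g\le g^*+25\kappa\}$. Minimizing over $\hat\X$ therefore solves every task. \qed

\subsection{Lower bound}
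The term $1/\epsilon_g^2$ is classical. For $\Z=[0,1]$ and $\tg(x,\xi)=\xi x$, where $\xi$ is a sign with mean $\pm3\epsilon_g$, an accurate answer identifies the sign of the mean. It remains to prove a bound $ck/\epsilon_g$ in dimension $\mathcal O(k\log k)$ for $k\ge C$. In smaller dimension we apply this bound with fewer tasks.

\emph{Instance.} In Section~\ref{sec:trace} take $\pi_\theta(\zeta)=(1+e^{-\beta\zeta\theta})^{-1}$ on $\{\pm1\}$. Let $\beta$ be an absolute constant so large that $\PP(\zeta\ne\sign\theta)\le\gamma/2$ for $\theta\sim\mathcal N(0,1)$, and let $s=\lfloor k/(1000\beta^2)\rfloor$. With probability at least $1-N|\V|e^{-cm}\ge0.99$,
\begin{equation}\label{eq:agree}
\text{every vector $\zeta_{iv}$ differs from $\sign(\theta_v)$ in at most $\gamma m$ coordinates.}
\end{equation}
Let $\Z=\mathbb B\times[-m^{-1/2},m^{-1/2}]^m$, which has dimension $\mathcal O(k\log k)$. Define the polyhedra
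\[
\mathcal K_i=\big\{(u,y):\ \ip{\zeta_{iv}}{y}/\sqrt m+\rho_v(u)\ge1-2\gamma\ \text{ for all $v=(t,A)$ with $i\notin A$}\big\}.
\]
Each contains the origin. Put $p=10^8\epsilon_g$. With probability $p$, a sample is $\frac12\dist^2(x,\mathcal K_i)$ for a uniform $i\in[N]$. Otherwise it is zero. These functions satisfy Assumption~\ref{a:cvx}. The task rule runs the game of Section~\ref{sec:trace}: it poses the task with address $v_t$ and reads $a_t=\sign(y)$ from the answer. If the game ends early, the remaining tasks are zero.

\emph{Accurate answers have few errors.} Assume \eqref{eq:agree}. For each $v$, the point $(w_v,\sign(\theta_v)/\sqrt m)$ lies in every $\mathcal K_i$. Hence $g^*=0$ and \eqref{eq:rho} applies. Suppose an accurate answer at $v=(t,A)$ has more than $m/200$ sign errors. Then for every $i\notin A$, at least $(1/200-\gamma)m$ coordinates have $\zeta_{ivj}y_j\le0$. The constraint of $\mathcal K_i$ at $v$ is therefore violated by at least $1/200-4\gamma\ge1/250$. Its normal has length less than $9$, and at least half of the members lie outside $A$. So $g(x)\ge\frac p4\cdot2250^{-2}>\epsilon_g$, a contradiction.

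\emph{Reduction.} Suppose a method succeeds with $n\le s/(100p)$ samples. A player can simulate it. The player draws the member indices, takes them as $I$, and builds the losses from the entries it sees. It gives up if more than $s$ indices are drawn, which has probability at most $0.01$ by Markov's inequality. Averaging over the instance, all of its answers have at most $m/200$ errors with probability at least $0.88$. This contradicts Lemma~\ref{lem:trace}, so $n>s/(100p)\ge ck/\epsilon_g$. \qed

\section{Proofs of Theorem~\ref{thm:avg} and Corollary~\ref{cor:grad}}
\subsection{Upper bound}
For one task, form the sets $\mathcal C_j$ of Algorithm~\ref{alg} with $\Z$ in place of $\X_0$. On each, run projected stochastic gradient descent on $g$ with the same $M$ samples and step $M^{-1/2}$. Estimate $g$ at each averaged iterate $\bar y_j$ from $M$ further samples. Take $M=C\log(k/\epsilon_f)/\epsilon_g^2$. The regret of each run is at most $\sqrt M$. By the Azuma--Hoeffding inequality, with probability at least $1-1/(10k)$, every $\bar y_j$ minimizes $g$ on $\mathcal C_j$ within $\epsilon_g/8$ and every estimate has error at most $\epsilon_g/8$.

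Return the first $\bar y_j$ whose estimate is within $\epsilon_g/2$ of the smallest estimate. The first level that contains a solution passes this test, and every level that passes has $g(\bar y_j)\le g^*+7\epsilon_g/8$. Adaptive tasks use separate batches. Tasks fixed in advance can share one batch, by a union bound. \qed

\subsection{Lower bound}
\emph{Instance.} Put $\beta=16\epsilon_g/\gamma^2\le1$, $s=\lfloor k/(1000\beta^2)\rfloor$ and $r(\theta)=\min\{\theta_+,1\}$. Under $\pi_\theta$, let $\zeta=(\zeta^{+},\zeta^{-})$ consist of two independent signs with $\E\zeta^{\omega}=\frac\beta2r(\omega\theta)$ for $\omega=\pm$. At most one of the two means varies at any $\theta$, so $\log\pi_\theta$ is $\beta$-Lipschitz. Use the set $\Z$ and the task rule of the previous section. The dimension is now $\mathcal O(s\log(s+k))$.

For an array $b=(b_{vj\omega})$, define
\[
\Psi_b(u,y)=\frac1m\sum_{v,j,\omega}b_{vj\omega}\big(1-\omega\sqrt m\,y_j-\rho_v(u)\big)_+^2 .
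\]
For fixed $v$, the affine map with coordinates $(1-\omega\sqrt m\,y_j-\rho_v(u))/\sqrt m$ has a linear part of norm $\sqrt{128}$. On $\Z$ its positive part has norm at most $\sqrt8$ and vanishes when $\rho_v\ge2$. Hence \eqref{eq:disjoint} gives $\|\Psi_b\|_\Z\le C\|b\|_\infty$.

For $v=(t,A)$, set
\[
b^i_{vj\omega}=\one[i\notin A]\,\zeta^\omega_{ivj},\qquad \hat b=\frac1N\sum_ib^i,\qquad \bar b_{vj\omega}=\Big(1-\frac{|A|}N\Big)\frac\beta2\,r(\omega\theta_{vj}).
\]
The array $\bar b$ is the mean of $\hat b$ given the parameters. Let $\eta=1/(100s)$. By Hoeffding's inequality and the choice of $N$, we have $\|\hat b-\bar b\|_\infty\le\eta$ with probability at least $1-4m|\V|e^{-N\eta^2/2}\ge0.99$. On this event, define a sample to be
\[
\Psi_{b^i}\ \text{ for a uniform $i\in[N]$, with probability }1-\eta,\qquad\Psi_{\hat b+(\bar b-\hat b)/\eta}\ \text{ with probability }\eta.
\]
All coefficients are at most $2$ in absolute value. The rare second case makes the mean exactly $g=\Psi_{\bar b}$. Since $\bar b\ge0$, this function is convex and nonnegative. It vanishes at every point $(w_v,\sign(\theta_v)/\sqrt m)$, because $\bar b_{vj\omega}=0$ unless $\omega=\sign\theta_{vj}$. So $g^*=0$ and \eqref{eq:rho} applies.

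\emph{Accurate answers have few errors.} Assume \eqref{eq:typical} and consider an accurate answer at $v$. Suppose $\sign y_j\ne\sign\theta_{vj}$ and $|\theta_{vj}|\ge\gamma$. The term with $\omega=\sign\theta_{vj}$ then contributes at least $\frac1m\cdot\frac{\beta\gamma}4\cdot\frac14$ to $g$. There are thus at most $16\epsilon_gm/(\beta\gamma)=\gamma m$ such coordinates, and at most $2\gamma m\le m/200$ errors in total.

\emph{Reduction.} Suppose a method succeeds with $n\le s$ samples. A player runs it on $\Psi_{b^i}$ for $n$ uniform members $i$. This input can be coupled to the true one so that they agree with probability at least $1-n\eta\ge0.99$. Hence all answers have at most $m/200$ errors with probability at least $0.87$, contradicting Lemma~\ref{lem:trace}. Therefore $n>s\ge ck/\epsilon_g^2$. \qed

\subsection{Proof of Corollary~\ref{cor:grad}}
Use the same instance with $\epsilon_g=\epsilon$, and in round $t$ ask for the gradient at $(w_{v_t},0)$. If $|\theta_{v_tj}|\ge\gamma$, then $-\partial g/\partial y_j$ at this point has the sign of $\theta_{v_tj}$ and magnitude at least $\beta\gamma/(2\sqrt m)$. An estimate with error $\epsilon$ gets at most $4\epsilon^2m/(\beta\gamma)^2\le\gamma m$ of these signs wrong, so the reduction applies unchanged. Adding the known function $C\|x\|^2$ to every sample makes it convex on $\Z$ and does not affect the estimation problem. \qed

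\section{Proofs of Theorem~\ref{thm:public} and Corollary~\ref{cor:sq}}
\subsection{A game without private information}
Let $(1+\mu)/2\sim\mathrm{Beta}(\nu,\nu)$. As $\nu\to0$, $|\mu|\to1$ in probability, so we can fix an absolute constant $\nu\in(0,1]$ with $\E e^{2100(1-|\mu|)}\le e$. After observing $l$ independent signs with mean $\mu$, the posterior mean of $\mu$ is their sum divided by $l+2\nu$. For $K\ge10/\nu$, set
\[
\eta=\frac1{1000K},\qquad m=\lceil10^6K\log(2/\eta)\rceil,\qquad W=\frac m{500},\qquad s=\Big\lfloor\frac{\nu K}{10}\Big\rfloor,\qquad\bin(S)=\lfloor S/W\rfloor.
\]

A \emph{path} is a sequence $(a_1,b_1,\dots,a_K,b_K)$ with $a_t\in\{\pm1\}^m$ and integers $|b_t|\le500K$. Its $t$-th \emph{node} is $v_t=(a_1,b_1,\dots,a_{t-1},b_{t-1})$. There are at most $e^{mK}$ paths. Every node $v$ receives a vector $\mu_v\in[-1,1]^m$, and all coordinates of all these vectors are independent copies of $\mu$. Call $v$ \emph{regular} if $\|\mu_v\|_1\ge0.99m$.

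A \emph{record} $\zeta$ assigns to every node a vector $\zeta_v\in\{\pm1\}^m$. Given the parameters, all its entries are independent and $\E\zeta_v=\mu_v$. Along a path, put
\[
S_t(\zeta)=\sum_{\tau\le t}\ip{a_\tau}{\zeta_{v_\tau}},\qquad\bar S_t=\sum_{\tau\le t}\ip{a_\tau}{\mu_{v_\tau}}.
\]
The record is \emph{alive} at $v_t$ if $\bin S_\tau(\zeta)\le b_\tau+201$ for all $\tau<t$. Its \emph{visible part} lists $\zeta_v$ for the nodes at which it is alive. Whether it is alive at $v$ is determined by its visible entries at the ancestors of $v$, without reference to the parameters.

Call $a_t$ \emph{accurate} if $v_t$ is not regular or $\ip{a_t}{\mu_{v_t}}\ge3m/4$. Call $b_t$ \emph{accurate} if $|b_t-\bin\bar S_t|\le200$.

\begin{lemma}\label{lem:public}
A player who sees the visible parts of $s$ independent records outputs a path whose entries are all accurate with probability at most $0.02$.
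\end{lemma}
\begin{proof}
By Chernoff's bound, a node fails to be regular with probability at most $(e^{-21}\cdot e)^m=e^{-20m}$. Hence, except with probability $e^{mK}2^Ke^{-2mK}\le0.01$, every path has at most $K/10$ nodes that are not regular. On this event an accurate path satisfies
\begin{equation}\label{eq:progress}
\bar S_K\ge(0.9\cdot0.75-0.1)Km\ge Km/2.
\end{equation}

Condition on the visible parts and on the player's randomness. This fixes the output path and the set $I_t$ of records alive at each $v_t$. The likelihood of the visible parts is the product of the Bernoulli likelihoods of their entries. So the coordinates of the $\mu_v$ remain independent, and $\mu_{v_t}$ has conditional mean $\hat\mu_t=\sum_{i\in I_t}\zeta^i_{v_t}/(|I_t|+2\nu)$. Rearranging this formula gives
\begin{equation}\label{eq:bayes}
\sum_{t=1}^K\sum_{i\in I_t}\ip{a_t}{\zeta^i_{v_t}-\mu_{v_t}}=2\nu\bar S_K+\sum_{t=1}^K(|I_t|+2\nu)\ip{a_t}{\hat\mu_t-\mu_{v_t}}.
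\end{equation}
The last sum has conditional mean zero and variance at most $9s^2Km\le9s^2W^2$. By Chebyshev's inequality it is at least $-30sW$, except with probability $0.01$.

Suppose that the path is accurate and that neither exception occurs. Let $t$ be the last round with $i\in I_t$. Record $i$ contributes $S_{t-1}(\zeta^i)-\bar S_{t-1}$ to the left side of \eqref{eq:bayes}, plus one term that is at most $2m$. The difference is zero if $t=1$. Otherwise $\bin S_{t-1}(\zeta^i)\le b_{t-1}+201\le\bin\bar S_{t-1}+401$, so it is at most $402W$. Combining \eqref{eq:progress} and \eqref{eq:bayes},
\[
\nu Km\le s(2m+432W)\le3sm\le0.3\,\nu Km,
\]
which is impossible.
\end{proof}

\subsection{Queries that force an accurate path}
For an integer $|b|\le500K$, let $\chi_b\in\R^m$ be the indicator of the $200$ consecutive coordinates starting at $b+500K+1$, normalized to unit length. Then $\ip{\chi_b}{\chi_{b'}}=(1-|b-b'|/200)_+$. We use two kinds of queries $q$. Each has a unit vector $\phi_q(\zeta)$, a unit target $y_q$, and a rule that decodes a vector $y$ into the next entry of the path.
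\begin{center}
\begin{tabular}{llll}\toprule
Query $q$ & $\phi_q(\zeta)$ & $y_q$ & Decoding\\\midrule
$v_t$ & $\zeta_{v_t}/\sqrt m$ & $\sign(\mu_{v_t})/\sqrt m$ & $a_t=\sign(y)$\\
$(v_t,a_t)$ & $\chi_{\bin S_t(\zeta)}$ & $\chi_{\bin\bar S_t}$ & $b_t=$ the least maximizer of $\ip{\chi_b}{y}$\\\bottomrule
\end{tabular}
\end{center}
A record is alive at $q$ if it is alive at $v_t$. In that case $\phi_q(\zeta)$ is determined by its visible part. A query is \emph{regular} if it is of the second kind or if $v_t$ is regular. In the next lemma the parameters and the query are fixed, and probabilities refer to one fresh record.

\begin{lemma}\label{lem:decode}
Let $q$ be a regular query.
\begin{enumerate}
\item[(i)] $\ip{\E\phi_q}{y_q}\ge0.99$ and $\PP(\ip{\phi_q}{y_q}<0.98)\le\eta$.
\item[(ii)] If all entries of $q$ are accurate, a record is alive at $q$ with probability at least $0.999$.
\item[(iii)] If $\|y\|\le1$ and $\ip{\E\phi_q}{y}\ge0.95$, then the entry decoded from $y$ is accurate.
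\end{enumerate}
\end{lemma}
\begin{proof}
Hoeffding's inequality gives
\begin{equation}\label{eq:bins}
\PP(|\bin S_t-\bin\bar S_t|>1)\le2e^{-W^2/(2Km)}\le\eta.
\end{equation}
This proves (ii) by a union bound over at most $K$ rounds. It also proves (i) for the second kind, since adjacent vectors $\chi_b$ have inner product $0.995$. For the first kind, $\ip{\E\phi_q}{y_q}=\|\mu_{v_t}\|_1/m\ge0.99$, and the tail probability is at most $e^{-m/20000}\le\eta$.

We turn to (iii). For the first kind, $\|y-\mu_{v_t}/\sqrt m\|^2\le0.1$. So the sum of $\mu_{v_tj}^2$ over the coordinates with the wrong sign is at most $0.1m$. Since $|\mu|\le\mu^2+(1-|\mu|)$, the sum of $|\mu_{v_tj}|$ over them is at most $0.11m$. Therefore $\ip{a_t}{\mu_{v_t}}\ge0.99m-0.22m\ge3m/4$.

For the second kind, \eqref{eq:bins} gives some $b$ with $|b-\bin\bar S_t|\le1$ and $\ip{\chi_b}{y}\ge0.94$. Then also $\ip{\chi_{b_t}}{y}\ge0.94$. As $2\cdot0.94^2>1$, the vectors $\chi_b$ and $\chi_{b_t}$ are not orthogonal. Hence $|b_t-b|\le199$.
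\end{proof}

\subsection{Proof of Theorem~\ref{thm:public}}
\emph{Rule.} Let $K=\lfloor k/2\rfloor$, and use the queries as the addresses of Section~\ref{sec:address}. Let $\Z=\mathbb B\times\{y\in\R^m:\|y\|\le1\}$. Its dimension is $\mathcal O(Km)=\mathcal O(k^2\log k)$. Starting from the empty sequence, the rule poses the task whose address is the current sequence, decodes the $y$-part of the answer, and appends the result. If $k$ is odd, the last task is zero. The rule does not depend on the parameters.

\emph{Distribution.} For a record $\zeta$, let
\[
L_\zeta(u,y)=\sum_q\one[\zeta\text{ is alive at }q]\,\big(0.98-\ip{\phi_q(\zeta)}{y}-\rho_q(u)\big)_+^2 .
\]
This function is determined by the visible part of $\zeta$. Let $L^\circ_\zeta$ be the same sum without the terms for which $q$ is regular and $\ip{\phi_q(\zeta)}{y_q}<0.98$. For fixed parameters, put $g_0=\E L_\zeta^\circ$ and $R=\E L_\zeta-g_0$. By \eqref{eq:disjoint} and Lemma~\ref{lem:decode}(i), $\|L_\zeta\|_\Z\le C$ and $\|R\|_\Z\le C\eta$.

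Let $p=10^4\epsilon_g$. A sample is $L_\zeta$ with probability $p(1-\eta)$, is $L_\zeta-R/\eta$ with probability $p\eta$, and is zero otherwise, where $\zeta$ is a fresh record. Its mean is $g=pg_0$. This function is convex and nonnegative, and it vanishes at $(w_q,y_q)$ for every regular $q$.

\emph{Accurate answers give an accurate path.} We argue by induction along the path. If the current query $q$ is not regular, the next entry is accurate by definition. Otherwise $g^*=0$, and an accurate answer $(u,y)$ satisfies \eqref{eq:rho} and $g_0(u,y)\le10^{-4}$. Let $\mathcal E$ be the event that a fresh record is alive at $q$ and has $\ip{\phi_q}{y_q}\ge0.98$. By Lemma~\ref{lem:decode}(i) and (ii), $\PP(\mathcal E)\ge0.998$. Jensen's inequality gives
\[
0.01\ge\sqrt{g_0(u,y)}\ge\E\big[\one_{\mathcal E}\,(0.97-\ip{\phi_q}{y})\big]\ge0.97-\ip{\E\phi_q}{y}-0.004.
\]
So $\ip{\E\phi_q}{y}\ge0.95$, and the next entry is accurate by Lemma~\ref{lem:decode}(iii).

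\emph{Reduction.} Suppose a method succeeds on this rule with $n\le s/(100p)$ samples. By Markov's inequality, with probability at least $0.98$ at most $s$ samples are of the first type and none is of the second. A player holding $s$ visible parts can simulate the method on this event, and it can run the rule itself. It obtains an accurate path with probability at least $0.88$, contradicting Lemma~\ref{lem:public}. Hence $n>s/(100p)\ge ck/\epsilon_g$. \qed

\subsection{Proof of Corollary~\ref{cor:sq}}
The prior draws the vectors $\mu_v$, and a sample is the visible part of a record. At the current sequence $q$, the analyst asks for the $m$ coordinates of $\one[\text{alive at }q]\,\phi_q$, multiplied by $\sqrt m$ for the first kind and by $\sqrt{200}$ for the second. These functions take values in $[-1,1]$. The analyst considers the candidates $y\in\{\pm1\}^m/\sqrt m$ for the first kind and $y\in\{\chi_b\}$ for the second. It selects the candidate with the largest estimated value of $\ip{\E\phi_q}{y}$ and decodes it.

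Suppose all answers are within $0.01$, the entries so far are accurate, and $q$ is regular. By Lemma~\ref{lem:decode}(ii), the value of each candidate is estimated within $0.011$. The target $y_q$ is a candidate, so by (i) the selected one has value at least $0.968$. By (iii), the next entry is accurate. An accurate estimator therefore yields an accurate path, and by Lemma~\ref{lem:public} it needs more than $s$ samples. The analyst asks $2Km=\mathcal O(K^2\log K)$ queries, so we may take $K\ge c\sqrt{Q/\log Q}$. \qed

\section{Concentration inequalities}
\begin{proposition}[{\cite[Theorem 3.5]{Pin94}}]\label{p:pinelis}
If $X_1,\dots,X_\tau$ are martingale differences in a Euclidean space with $\|X_i\|\le b$, then $\PP(\|\sum_iX_i\|\ge r)\le2\exp(-r^2/(2\tau b^2))$.
\end{proposition}

\begin{proposition}\label{p:mult}
Let $X_1,\dots,X_M\in[0,1]$ be adapted, with conditional means $\bar X_i$ given the past. With probability at least $1-2e^{-\lambda}$,
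\[
\sum_iX_i\le2\sum_i\bar X_i+\lambda\qquad\text{and}\qquad\sum_i\bar X_i\le2\sum_iX_i+2\lambda.
\]
\end{proposition}
\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_i(X_i-2\bar X_i)$ and $\exp\sum_i(\bar X_i/2-X_i)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\end{document}
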